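\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\range}{range}

\title{Optimal Generator Subadditive Functions\\ for Almost Every Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo, Kocuk and Mor\'an proved that the subadditive dual of an equality-constrained mixed-integer program (MIP) is solved by a generator function, provided that generator functions are real-valued, a certain mixed-integer hull is conic representable, and the conic program over this hull has a strong dual. We replace these hypotheses by conditions on the data. For a class of conic MIPs that contains all rational second-order cone MIPs, we show that there is a null set of right-hand sides, independent of the objective, outside of which an optimal generator function exists if and only if the conic dual of the continuous relaxation is feasible. The integer variables may be unbounded. For arbitrary regular cones and real data, strict dual feasibility suffices. A single multiplier of size $O(t)$ is optimal for all right-hand sides of bounded norm and value, except for a set of measure $O(1/t)$, and this rate is sharp. We also give exact criteria that apply to every right-hand side, and examples showing that the null set cannot be removed.
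\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with mixed-integer programs (MIPs) in the equality form
\begin{equation}\label{eq:P}
\begin{aligned}
z^*:=\inf\ \ & c^Tx+d^Ty\\
\mathrm{s.t.}\ \ & Ax+Gy=b\\
&(x,y)\in\M,
\end{aligned}
\end{equation}
with $A\in\R^{m\times n_1}$ and $G\in\R^{m\times n_2}$. The set $\M\subseteq\Z^{n_1}\times\R^{n_2}$ is a \emph{monoid}: it contains the origin and is closed under addition. We abbreviate $u=(x,y)$, $h=(c,d)$ and $B=[A\ G]$, and we put
\[
\Omega=\{Bu:u\in\M\},\qquad \Omega^\le=\Omega+\R^m_+,\qquad \M^\le(\omega)=\{u\in\M:Bu\le\omega\}.
\]

Lower bounds on $z^*$ are certified by the \emph{subadditive dual}
\begin{equation}\label{eq:D}
\begin{aligned}
\rho^*:=\sup\ \ & f(b)\\
\mathrm{s.t.}\ \ & f(Bu)\le h^Tu\qquad u\in\M\\
& f(0)=0,\ f:\Omega^\le\to\R\text{ is subadditive}.
\end{aligned}
\end{equation}
Clearly $\rho^*\le z^*$ for $b\in\Omega$. A dual is \emph{strong} if its value is attained and equals the primal value. Since \eqref{eq:D} is infinite dimensional, one would like to find an optimal solution in a family with few parameters. The \emph{generator subadditive functions}
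\[
F_\alpha(\omega)=\alpha^T\omega-\sup\{(B^T\alpha-h)^Tu:u\in\M^\le(\omega)\},\qquad \alpha\in\R^m,
\]
which go back to Klabjan \cite{Klabjan}, form such a family. We call $F_\alpha$ \emph{well-defined} if it is real-valued on $\Omega^\le$, and \emph{optimal} if it is an optimal solution of \eqref{eq:D}. In the linear case this family is enough.

\begin{prop}[\cite{Klabjan,CM}]\label{prop:linear}
If $\M=\Z^{n_1}_+\times\R^{n_2}_+$, the data are rational and $z^*$ is finite, then some generator function is optimal and has value $z^*$ at $b$.
\end{prop}

The main theorem of Angulo, Kocuk and Mor\'an carries this over to monoids.

\begin{prop}[{\cite[Theorem 2]{AKM}}]\label{prop:AKM}
Let $b\in\Omega$. Suppose that the generator functions are well-defined, that $\conv(\M^\le(b))$ has a conic representation, and that, in this representation, the conic dual of $\inf\{h^Tu:Bu=b,\ u\in\conv(\M^\le(b))\}$ is strong. Then some generator function is optimal.
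\end{prop}

The last two hypotheses concern a mixed-integer hull, which is rarely known. Representability is verified in \cite{AKM} for rational polyhedra and for sets with finitely many integer fibers. Slater's condition does not help with the last hypothesis, because $Bu=b$ defines a face of the hull. In fact, that hypothesis fails in the numerical example of \cite{AKM} (see Section~\ref{sec:example}). In contrast, the full subadditive dual of a feasible conic MIP is strong as soon as the conic dual of its continuous relaxation is feasible \cite{KM}, \cite[Proposition 6]{AKM}. We ask how far this simple condition suffices for generator functions.

To state the answers, let $V=\range(G)$ and $k=\dim V$. The set $\Omega$ is covered by the countably many translates $Ax+V$, $x\in\Z^{n_1}$. Throughout, \emph{measure} and \emph{almost every} refer to $k$-dimensional Lebesgue measure on these translates. If $k=0$, almost every means every. We improve Proposition~\ref{prop:AKM} in the following ways.
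\begin{itemize}
\item Conic MIPs (main result): Under a rationality condition, for almost every $b$ and all objectives, an optimal generator function exists if and only if the conic dual is feasible. For arbitrary data, strict dual feasibility suffices (Theorem~\ref{thm:main}).
\item Size of the multiplier: One generator function is optimal for most right-hand sides at once, with a sharp bound on the measure of the exceptions (Theorem~\ref{thm:uniform}).
\item Every right-hand side: For any dual feasible conic MIP, the hull can be replaced by finitely many affine sections of the continuous relaxation (Theorem~\ref{thm:finite}).
\item General monoids: We give a necessary and sufficient condition that contains Proposition~\ref{prop:AKM} (Theorem~\ref{thm:calm}), and we remove both hypotheses on the hull for two classes of rational programs (Theorem~\ref{thm:monoid}).
\end{itemize}

Two other lines of work are close to ours. The first is exact penalization. Theorem~\ref{thm:calm} is a one-sided version of the classical equivalence between calmness and exact penalties \cite{Clarke,Burke}, so the real task is to prove calmness. Exact penalties for MIPs with rational linear constraints are obtained in \cite{FAS,GAD,BNP}, and Lagrangian duality over general sets of integer points is studied in \cite{DMM}. The second is mixed-integer convex representability. Xu, Wei and Yu \cite{XWY} recently proved that the closure of a bounded mixed-integer convex representable set is a finite union of convex sets. For compact sets this was known under a rationality assumption \cite{LVZ}. A description up to closure cannot exclude a duality gap, as Section~\ref{sec:limits} shows. The additional ingredient here is Theorem~\ref{thm:flats}(d), which dispenses with the closure.

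Section~\ref{sec:monoid} treats general monoids and Section~\ref{sec:conic} treats conic MIPs. Section~\ref{sec:illus} lists classes of programs to which the results apply and shows that the hypotheses are needed.

\section{Generator functions for programs over a monoid}\label{sec:monoid}

\subsection{A criterion for optimality}

We write $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The \emph{value function} is $\nu(\omega)=\inf\{h^Tu:Bu=\omega,\ u\in\M\}$, with $\nu=+\infty$ outside $\Omega$. For $\psi:\R^m_+\to\R$ and $\omega\in\Omega^\le$, let
\begin{equation}\label{eq:psi}
F^\psi(\omega)=\inf\{h^Tu+\psi(\omega-Bu):u\in\M^\le(\omega)\}=\inf_{s\ge0}\,\{\nu(\omega-s)+\psi(s)\}.
\end{equation}
The choice $\psi(s)=\alpha^Ts$ gives $F_\alpha$. In particular, $F_\alpha\le F_{\alpha'}\le\nu$ whenever $\alpha\le\alpha'$. We need two lemmas. For linear $\psi$, the first one is \cite[Proposition 5]{AKM}.

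\begin{lem}\label{lem:feasible}
If $\psi$ is subadditive, $\psi(0)=0$ and $F^\psi>-\infty$ on $\Omega^\le$, then $F^\psi$ is feasible for \eqref{eq:D}.
\end{lem}
\begin{proof}
If $u_i\in\M^\le(\omega_i)$ for $i=1,2$, then $u_1+u_2\in\M^\le(\omega_1+\omega_2)$ and the slack vectors add. Hence $F^\psi$ is subadditive. For $u\in\M$, using $u$ itself in \eqref{eq:psi} gives $F^\psi(Bu)\le h^Tu$. Thus $F^\psi(0)\le0$, and subadditivity gives $F^\psi(0)\ge0$.
\end{proof}

\begin{lem}\label{lem:local}
Let $b\in\Omega$ and let $F_\beta$ be well-defined. Suppose that $\zeta\in\R$, $\kappa\ge0$ and $\eps>0$ satisfy $\nu(b-s)\ge\zeta-\kappa\|s\|_1$ for all $s\ge0$ with $\|s\|_1\le\eps$. Then $F_{\beta+t\one}(b)\ge\zeta$ for all large $t$.
\end{lem}
\begin{proof}
Let $t\ge\kappa+\|\beta\|_\infty$ and $s\ge0$. The quantity $\nu(b-s)+\beta^Ts+t\|s\|_1$ is at least $\zeta$ if $\|s\|_1\le\eps$, and at least $F_\beta(b)+t\eps$ otherwise.
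\end{proof}

The best bound that generator functions can give turns out to be
\[
z^-:=\lim_{\eps\downarrow0}\ \inf\{\nu(b-s):s\ge0,\ \|s\|_1\le\eps\}\ \le\ z^*.
\]

\begin{thm}[Optimality criterion]\label{thm:calm}
Let $b\in\Omega$ and let $F_\beta$ be well-defined for some $\beta$. Then $\rho^*=z^*$ and
$\sup_\alpha F_\alpha(b)=\lim_{t\to\infty}F_{\beta+t\one}(b)=z^-$.
An optimal generator function exists if and only if there are $\kappa\ge0$ and $\eps>0$ such that
\begin{equation}\label{eq:calm}
\nu(b-s)\ge z^*-\kappa\|s\|_1\qquad\text{for all }s\ge0\text{ with }\|s\|_1\le\eps.
\end{equation}
In that case $F_{\beta+t\one}$ is optimal for all large $t$.
\end{thm}
\begin{proof}
The value $z^*\ge F_\beta(b)$ is finite. For $t\ge0$, let $\psi(0)=0$ and $\psi(s)=\beta^Ts+t$ for $s\ne0$. Then $F^\psi\ge F_\beta$, so $F^\psi$ is feasible by Lemma~\ref{lem:feasible}. Since $F^\psi(b)\ge\min\{z^*,F_\beta(b)+t\}$, we get $\rho^*=z^*$.

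Restricting \eqref{eq:psi} to $\|s\|_1\le\eps$ and letting $\eps\downarrow0$ gives $F_\alpha(b)\le z^-$ for every $\alpha$. Lemma~\ref{lem:local} with $\kappa=0$ and any $\zeta<z^-$ then gives the formula for the supremum.

If \eqref{eq:calm} holds, then Lemmas~\ref{lem:feasible} and~\ref{lem:local} show that $F_{\beta+t\one}$ is optimal for large $t$. Conversely, if $F_\alpha$ is optimal, then $F_\alpha(b)=z^*$, and \eqref{eq:psi} gives \eqref{eq:calm} with $\kappa=\|\alpha\|_\infty$.
\end{proof}

Theorem~\ref{thm:calm} contains Proposition~\ref{prop:AKM}. Indeed, an optimal solution of the conic dual in that proposition provides $\alpha$ with $h^Tu+\alpha^T(b-Bu)\ge z^*$ on $\M^\le(b)$, and this implies \eqref{eq:calm}.

\subsection{Monoids with rational constraints}

We now verify \eqref{eq:calm} without any knowledge of the hull. We use the following result.

\begin{prop}[\cite{CC}]\label{prop:CC}
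A function $\R^k\to\R$ that is nonincreasing in each coordinate is Fr\'echet differentiable almost everywhere.
\end{prop}

\begin{thm}\label{thm:monoid}
Let $A$ and $G$ be rational, and suppose that some generator function is well-defined. Then an optimal generator function exists
\begin{enumerate}
\item[(a)] for every $b\in\Omega$, if $\M=\M_1\times\R^{n_2}_+$ for a monoid $\M_1\subseteq\Z^{n_1}$, and in particular if $n_2=0$;
\item[(b)] for almost every $b\in\Omega$, if $\M$ contains rays $\R_+r_1,\dots,\R_+r_k$ such that $Br_1,\dots,Br_k$ is a basis of $V$.
\end{enumerate}
\end{thm}
\begin{proof}
The hypothesis implies that $\nu>-\infty$ everywhere.

(a) This is a discreteness argument of the kind used in \cite{FAS} and \cite[Theorem 1.4]{DMM}. Write $P=G\R^{n_2}_+$ as $\{v:Hv\ge0\}$, with $H$ rational and scaled so that $HA$ is integral. The function $\varphi(v)=\inf\{d^Ty:Gy=v,\ y\ge0\}\ge\nu(v)$ is finite on $P$. By linear programming duality it is a maximum of finitely many linear functions there, so it has a Lipschitz constant $\kappa$ on $P$ for $\|\cdot\|_1$.

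For integral $x$, the $j$-th entry of $H(b-Ax)$ lies in $(Hb)_j+\Z$. The negative entries are therefore bounded away from zero, uniformly in $x$. Hence there is $\eps>0$ such that $b-s-Ax\in P$ and $\|s\|_1\le\eps$ imply $b-Ax\in P$. For such $s$ and $x\in\M_1$,
\[
c^Tx+\varphi(b-s-Ax)\ge c^Tx+\varphi(b-Ax)-\kappa\|s\|_1\ge z^*-\kappa\|s\|_1 .
\]
Taking the infimum over $x$ gives \eqref{eq:calm}.

(b) By rationality, the distances between distinct translates $Ax+V$, $x\in\Z^{n_1}$, are bounded away from zero. So \eqref{eq:calm} only involves the translate that contains $b$. Fix $x\in\Z^{n_1}$ and let
\[
g(\theta)=\nu\Big(Ax+\sum_{j}\theta_jBr_j\Big)-\sum_j\theta_jh^Tr_j\in\R\cup\{+\infty\},\qquad\theta\in\R^k.
\]
Since $\M+\R_+r_j\subseteq\M$, the function $g$ is nonincreasing in each coordinate. By Proposition~\ref{prop:CC}, $\arctan g$ is differentiable at almost every $\theta$. If moreover $g(\theta)<\infty$, then $g$ is finite near $\theta$ and differentiable at $\theta$. This gives \eqref{eq:calm} at the corresponding $b$.
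\end{proof}

Part (a) extends Proposition~\ref{prop:linear} to an arbitrary integer monoid. Part (b) covers $\M_1\times K_2$ for any full-dimensional convex cone $K_2$. It does not cover cones that couple the two kinds of variables, such as $x\ge\|y\|$, since the monoid may then contain no ray at all.

\section{Generator functions for conic mixed-integer programs}\label{sec:conic}

In this section $\M=K\cap(\Z^{n_1}\times\R^{n_2})$, where the cone $K$ is \emph{regular}, meaning closed, convex, pointed and with nonempty interior. Let $K_*$ be its dual cone. The conic dual of the continuous relaxation of \eqref{eq:P} has the feasible set
\[
\Lambda=\{\lambda\in\R^m:h-B^T\lambda\in K_*\}.
\]
It is \emph{strictly feasible} if $h-B^T\lambda$ lies in the interior of $K_*$ for some $\lambda$. In that case there is $\eta>0$ with
\begin{equation}\label{eq:coercive}
\eta\|u\|\le h^Tu-\lambda^TBu\qquad\text{for all }u\in K.
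\end{equation}
The interior of $K$ contains an integer point, so $\Omega$ has positive measure.

\subsection{Well-defined generator functions}

We first settle the first hypothesis of Proposition~\ref{prop:AKM}. The result parallels the characterization of feasibility of the subadditive dual in \cite{KM}.

\begin{prop}\label{prop:wd}
The function $F_\alpha$ is well-defined if and only if $\alpha\ge\lambda$ for some $\lambda\in\Lambda$.
\end{prop}
\begin{proof}
($\Leftarrow$): We have $F_\alpha(\omega)\ge F_\lambda(\omega)\ge\lambda^T\omega$.

($\Rightarrow$): Choose $u^0$ such that the cube $T=u^0+[0,1]^{n_1+n_2}$ lies in $K$. For $u\in K$, the point $\hat u=\lceil u+u^0\rceil$ lies in $u+T\subseteq K$, and hence in $\M$. As $T$ is bounded, there is $\omega\in\Omega^\le$ such that $B\hat u\le\omega$ whenever $Bu\le\one$. Since $F_\alpha(\omega)$ is finite, $(h-B^T\alpha)^Tu$ is bounded below on $\{u\in K:Bu\le\one\}$. The origin satisfies $Bu\le\one$ strictly. Thus there is a Lagrange multiplier $\gamma\ge0$ such that $(h-B^T\alpha+B^T\gamma)^Tu$ is bounded below on $K$. As $K$ is a cone, $\alpha-\gamma\in\Lambda$.
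\end{proof}

\subsection{Projections of the mixed-integer points in a convex set}

We denote the relative interior, closure and relative boundary of a convex set by $\ri$, $\cl$ and $\rbd$. A linear or affine subspace is \emph{rational} if it is defined by rational linear equations.

\begin{dfn}[Integral flat, Fiber]
An integral flat is the affine hull of a nonempty subset of $\Z^n$. For $C\subseteq\R^n\times\R^p$ and $X\subseteq\R^n$, let $C(X)=\{v:(x,v)\in C\text{ for some }x\in X\}$. The fiber over $x$ is $C(x)=C(\{x\})$.
\end{dfn}

We use three standard facts.
\begin{enumerate}
\item[(F1)] For convex sets, taking relative interiors commutes with linear maps \cite[Theorem 6.6]{Rock}.
\item[(F2)] If $C$ is convex, $w_j\in C$, $t_j\downarrow0$ and $t_jw_j\to w$, then $\ri C+\R_+w\subseteq\ri C$ \cite[Theorem 8.2 and Corollary 8.3.1]{Rock}.
\item[(F3)] If $L_r$ is the smallest rational linear subspace containing $r\in\R^n$, then $\Z^n-\R_+r$ is dense in $\Z^n+L_r$. This is Kronecker's theorem \cite[Theorem 444]{HW}, applied in a basis of the lattice $L_r\cap\Z^n$.
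\end{enumerate}

Let $C\subseteq\R^n\times\R^p$ be a convex set whose affine hull projects onto $\R^n$. Let $W$ be the linear space parallel to $\aff C$, and let $U=\{v:(0,v)\in W\}$. For each $e\in\R^n$ there is a unique $Se\in U^\perp$ with $(e,Se)\in W$, and the map $S$ is linear. The next definition builds on the idea, used in \cite{LVZ}, of dropping integrality along a recession direction. It also records the direction of the error that this causes.

\begin{dfn}[Removable subspace]
A rational linear subspace $L\subseteq\R^n$ is removable if, for every $(x,v)\in\ri C$ with $x\in\Z^n+L$ and every $\eps>0$, there are $x'\in\Z^n$ and $e\in\R^n$ with $\|e\|<\eps$ and $(x',v+Se)\in\ri C$.
\end{dfn}

The subspace $\{0\}$ is always removable.

\begin{lem}\label{lem:removable}
Let $L$ be a removable subspace of maximum dimension. Then each bounded subset of $\R^p$ meets $C(Q)$ for only finitely many of the flats $Q=x+L$, $x\in\Z^n$.
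\end{lem}
\begin{proof}
Suppose that there are distinct flats $x_j+L$, with $x_j\in\Z^n$, and a bounded sequence $v_j\in C(x_j+L)$. Let $\pi$ be the orthogonal projection onto $L^\perp$ and let $C'=\{(\pi x,v):(x,v)\in C\}$. The matrix of $\pi$ is rational, so $\pi\Z^n$ is discrete and $\|\pi x_j\|\to\infty$. Along a subsequence, $\pi x_j/\|\pi x_j\|$ converges to a unit vector $r\in L^\perp$. Since $(\pi x_j,v_j)\in C'$, (F2) gives
\begin{equation}\label{eq:rec}
\ri C'+\R_+(r,0)\subseteq\ri C'.
\end{equation}
We show that the larger subspace $L+L_r$ is removable, which is a contradiction.

Let $(x,v)\in\ri C$ with $x\in\Z^n+L+L_r$, and let $\eps>0$. By (F3), there are arbitrarily small vectors $e$ such that $x+e+tr\in\Z^n+L$ for some $t\ge0$. Choose one with $\|e\|<\eps/2$ and $(x+e,v+Se)\in\ri C$. By (F1) and \eqref{eq:rec}, the point $(\pi(x+e+tr),v+Se)$ lies in $\ri C'$. By (F1) again, it is the image of a point $(x'',v+Se)\in\ri C$. Then $x''\in x+e+tr+L\subseteq\Z^n+L$. As $L$ is removable, there are $x'\in\Z^n$ and $e'$ with $\|e'\|<\eps/2$ and $(x',v+S(e+e'))\in\ri C$.
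\end{proof}

Parts (a)--(c) of the next theorem are essentially the decomposition of \cite{XWY}, with the pieces described by flats. We prove them because part (d) depends on the construction.

\begin{thm}\label{thm:flats}
For every convex set $C\subseteq\R^n\times\R^p$ there is a family $\cQ$ of integral flats such that:
\begin{enumerate}
\item[(a)] $C(\Z^n)\subseteq\bigcup_{Q\in\cQ}C(Q)$.
\item[(b)] Each bounded subset of $\R^p$ meets $C(Q)$ for only finitely many $Q\in\cQ$.
\item[(c)] $C(Q)\subseteq\cl C(\Z^n)$ for all $Q\in\cQ$.
\item[(d)] If every nonempty fiber $C(x)$, $x\in\Z^n$, has a rational affine hull, then each $Q\in\cQ$ satisfies $\ri C(Q)\subseteq C(\Z^n)$, and $C(Q)\subseteq\aff C(x)$ for some $x\in\Z^n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $X=\{x\in\Z^n:C(x)\ne\emptyset\}$. If $X$ is empty, take $\cQ=\emptyset$. Otherwise we use induction on $n$, the case $n=0$ being trivial. If $Q$ is an integral flat of dimension $n'<n$, there is an affine bijection $\R^{n'}\to Q$ that maps $\Z^{n'}$ onto $Q\cap\Z^n$. The induction hypothesis therefore applies to $C\cap(Q\times\R^p)$, which has the same fibers as $C$ over the points of $Q$. In particular, we may assume that $\aff X=\R^n$. Let $L$ be as in Lemma~\ref{lem:removable}.

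If $L\ne\R^n$, apply the induction hypothesis to each of the distinct flats $x+L$, $x\in\Z^n$, and let $\cQ$ be the union of the resulting families. Properties (a), (c) and (d) are inherited. Property (b) follows from Lemma~\ref{lem:removable} together with (b) for each family.

If $L=\R^n$, take $\cQ=\{\R^n\}$. Then (a) and (b) are clear. By (F1), each $v\in\ri C(\R^n)$ is the projection of a point of $\ri C$. Removability then gives
\begin{equation}\label{eq:approx}
v+Se\in C(\Z^n)\quad\text{for some arbitrarily small vectors }e,
\end{equation}
and (c) follows.

It remains to prove (d) in this case, and for this we show that $S=0$. By removability there is $(x^0,v^0)\in\ri C$ with $x^0\in\Z^n$. Then $\aff C(x^0)=v^0+U$, so $U$ is rational, and so is the orthogonal projection $P$ onto $U^\perp$. Choose $x^1,\dots,x^n\in X$ such that $x^0,\dots,x^n$ are affinely independent, and choose rational points $w^j\in\aff C(x^j)$ for $j=0,\dots,n$. Since $(x^j,w^j)\in\aff C$, we have $S(x^j-x^0)=P(w^j-w^0)$. Hence $S$ is a rational matrix, and $S\Z^n$ is closed and discrete. Every $(x,v)\in C$ satisfies
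\begin{equation}\label{eq:PS}
P(v-v^0)=S(x-x^0).
\end{equation}
Thus $P(v-v^0)\in S\Z^n$ for all $v\in C(\Z^n)$, and by (c) for all $v\in C(\R^n)$. The set $P(C(\R^n)-v^0)$ is therefore convex and discrete, so it equals $\{0\}$. This says that $C(\R^n)\subseteq\aff C(x^0)$. By \eqref{eq:PS}, it also gives $S(x^j-x^0)=0$ for all $j$, so $S=0$. Now \eqref{eq:approx} reads $\ri C(\R^n)\subseteq C(\Z^n)$.
\end{proof}

\subsection{Strong duality}

For $X\subseteq\R^{n_1}$, define
\[
\Omega_X=\{Bu:u=(x,y)\in K,\ x\in X\},\qquad \nu_X(\omega)=\inf\{h^Tu:Bu=\omega,\ u=(x,y)\in K,\ x\in X\}.
\]
If $Q$ is an integral flat, then $\nu_Q$ is the value function of a continuous conic program. It is convex, its domain is $\Omega_Q$, and $\nu_Q(\omega)\ge\lambda^T\omega$ for all $\lambda\in\Lambda$.

\begin{dfn}[Rational fibers, Degenerate right-hand side]
The conic MIP has rational fibers if, for each $x\in\Z^{n_1}$, the set $\Omega_{\{x\}}$ is empty or has a rational affine hull. A vector $b$ is degenerate if $b\in\rbd\Omega_Q$ for some integral flat $Q$ such that $\Omega_Q$ lies in one translate $Ax+V$, $x\in\Z^{n_1}$.
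\end{dfn}

Both notions depend only on $A$, $G$ and $K$. Section~\ref{sec:classes} shows that the first holds for the usual cones when $A$ and $G$ are rational. There are countably many integral flats, so \emph{almost every $b$ is nondegenerate}. More precisely, the degenerate vectors form a set of Hausdorff dimension at most $k-1$ if $k\ge1$, and there are none if $k=0$.

Let $\underline\nu(\omega)=\lim_{\eps\downarrow0}\inf\{\nu(\omega'):\|\omega'-\omega\|\le\eps\}$ be the lower semicontinuous hull of $\nu$.

\begin{lem}\label{lem:value}
There is a family $\cQ$ of integral flats in $\R^{n_1}$ such that:
\begin{enumerate}
\item[(i)] $\inf_{Q\in\cQ}\nu_Q\le\nu$.
\item[(ii)] For each $R>0$, only finitely many $Q\in\cQ$ have $\nu_Q(\omega)<R$ for some $\omega$ with $\|\omega\|\le R$.
\item[(iii)] $\underline\nu\le\nu_Q$ for all $Q\in\cQ$.
\end{enumerate}
If the MIP has rational fibers, or if the conic dual is strictly feasible, we can also require:
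\begin{enumerate}
\item[(iv)] For each $Q\in\cQ$, the set $\Omega_Q$ lies in one translate $Ax+V$, $x\in\Z^{n_1}$, and $\nu\le\nu_Q$ on $\ri\Omega_Q$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply Theorem~\ref{thm:flats} to the convex set
\[
C=\{(x,(Bu,\tau)):u=(x,y)\in K,\ \tau\ge h^Tu\}\subseteq\R^{n_1}\times\R^{m+1}.
\]
Each set $C(X)$ lies between the strict epigraph and the epigraph of $\nu_X$, and $\nu=\nu_{\Z^{n_1}}$. So (a)--(c) give (i)--(iii). A nonempty fiber satisfies $\aff C(x)=\aff\Omega_{\{x\}}\times\R$, so (d) applies when the MIP has rational fibers. It gives (iv), because $(\omega,\tau)\in\ri C(Q)$ whenever $\omega\in\ri\Omega_Q$ and $\tau>\nu_Q(\omega)$ \cite[Theorem 6.8]{Rock}.

If the conic dual is strictly feasible, take instead the family of all singletons in $\Z^{n_1}$. Then (ii) follows from \eqref{eq:coercive}, and the other properties are immediate.
\end{proof}

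\begin{lem}\label{lem:calm}
Suppose that $\Lambda\ne\emptyset$ and that $\cQ$ satisfies (i) and (ii). Let $b\in\Omega$ lie in none of the sets $\rbd\Omega_Q$, $Q\in\cQ$, and let $\zeta=\inf_{Q\in\cQ}\nu_Q(b)$. Then $\zeta$ is finite, and there is $\kappa\ge0$ such that $\nu(\omega)\ge\zeta-\kappa\|\omega-b\|_1$ for all $\omega$ near $b$.
\end{lem}
\begin{proof}
For $\lambda\in\Lambda$ we have $\lambda^Tb\le\zeta\le\nu(b)<\infty$. By (ii), all but finitely many $\nu_Q$ are at least $\zeta$ on the unit ball around $b$. Consider one of the remaining flats $Q$. If $b\notin\cl\Omega_Q$, then $\nu_Q=+\infty$ near $b$. Otherwise $b\in\ri\Omega_Q$, and the proper convex function $\nu_Q$ has a subgradient $g_Q$ at $b$ \cite[Theorem 23.4]{Rock}. Hence $\nu_Q(\omega)\ge\zeta-\|g_Q\|_\infty\|\omega-b\|_1$ for all $\omega$. Let $\kappa\ge0$ bound the finitely many numbers $\|g_Q\|_\infty$, and use (i).
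\end{proof}

\begin{thm}[Strong duality for almost every right-hand side]\label{thm:main}
Let $b\in\Omega$ be nondegenerate.
\begin{enumerate}
\item[(a)] If the conic MIP has rational fibers, then for every objective $(c,d)$ the following are equivalent:
\begin{enumerate}
\item[(1)] the conic dual of the continuous relaxation is feasible;
\item[(2)] some generator function is well-defined;
\item[(3)] some generator function $F_\alpha$ is optimal, and $F_\alpha(b)=\rho^*=z^*$.
\end{enumerate}
\item[(b)] For any regular cone and any real data, (3) holds if the conic dual is strictly feasible.
\end{enumerate}
In both cases one can take $\alpha=\lambda+t\one$, with any $\lambda\in\Lambda$ and any sufficiently large $t$.
\end{thm}
\begin{proof}
Statements (1) and (2) are equivalent by Proposition~\ref{prop:wd}, and (3) implies (2) by definition. Now let $\lambda\in\Lambda$, and assume rational fibers or strict feasibility. Take $\cQ$ with properties (i)--(iv). By (iv) and nondegeneracy, $b$ lies in none of the sets $\rbd\Omega_Q$, $Q\in\cQ$. So every $Q\in\cQ$ with $\nu_Q(b)<\infty$ has $b\in\ri\Omega_Q$, and hence $\nu_Q(b)\ge\nu(b)$. Together with (i), this gives $\zeta=z^*$ in Lemma~\ref{lem:calm}. Thus \eqref{eq:calm} holds, and Theorem~\ref{thm:calm} with $\beta=\lambda$ gives (3).
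\end{proof}

With neither rational fibers nor strict feasibility, a duality gap can occur for almost every $b$ (Section~\ref{sec:limits}). When $G$ has full row rank, the best generator bound is still attained, and we can identify it.

\begin{prop}\label{prop:attain}
Suppose that $\Lambda\ne\emptyset$ and $k=m$. Then, for almost every $b\in\Omega$, the supremum $\sup_\alpha F_\alpha(b)$ equals $\underline\nu(b)$ and is attained by a well-defined generator function.
\end{prop}
\begin{proof}
Take $\cQ$ with properties (i)--(iii), and let $b\in\Omega$ avoid the boundaries in $\R^m$ of the countably many convex sets $\Omega_Q$. Lemma~\ref{lem:calm} and (iii) give $\underline\nu(b)=\zeta$. Lemma~\ref{lem:local} gives $F_{\lambda+t\one}(b)\ge\zeta$ for $\lambda\in\Lambda$ and large $t$. By Theorem~\ref{thm:calm}, it remains to show that $z^-\le\zeta$.

Let $Q\in\cQ$ satisfy $\nu_Q(b)<\infty$. Then $b$ is an interior point of $\Omega_Q$, so $\nu_Q$ is continuous at $b$. For $\delta>0$, the set $\{b-s:s\ge0,\ \|s\|_1\le2m\delta\}$ is a neighborhood of $b-\delta\one$. By (iii), the infimum of $\nu$ over this set is at most $\nu_Q(b-\delta\one)$. Letting $\delta\downarrow0$ gives $z^-\le\nu_Q(b)$.
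\end{proof}

\subsection{One multiplier for many right-hand sides}

The next theorem bounds the size of the multiplier. It also shows that, for a fixed objective, only finitely many convex hypersurfaces are exceptional in each bounded range. For a subset $D$ of a translate of $V$, let $\partial D$ be its boundary within that translate.

\begin{thm}[Uniform multipliers]\label{thm:uniform}
Let $\lambda\in\Lambda$, and assume rational fibers or strict dual feasibility. For $R>0$, let $\Omega^R=\{b:\|b\|\le R,\ \nu(b)\le R\}$. There are $\kappa,t_0>0$ and finitely many bounded convex sets $D_1,\dots,D_N$, each in a translate of $V$, such that for all $t\ge t_0$,
\[
F_{\lambda+t\one}(b)=\nu(b)\qquad\text{for all }b\in\Omega^R\text{ at distance more than }\kappa/t\text{ from }E:=\textstyle\bigcup_i\partial D_i.
\]
In particular, $F_{\lambda+t\one}$ is optimal for all $b\in\Omega^R$ outside a set of measure $O(1/t)$. The set $E$ is finite if $k=1$ and empty if $k=0$.
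\end{thm}
\begin{proof}
Replacing $h$ by $h-B^T\lambda$ subtracts $\lambda^T\omega$ from $\nu(\omega)$, and the new function $F_{t\one}(\omega)$ is the old $F_{\lambda+t\one}(\omega)-\lambda^T\omega$. After enlarging $R$, we may therefore assume that $\lambda=0$. Take $\cQ$ with properties (i)--(iv), and note that all $\nu_Q$ are now nonnegative. Let $\kappa=R+1$ and
\[
D_Q=\{\omega:\|\omega\|\le\kappa,\ \nu_Q(\omega)<\kappa\}.
\]
By (ii), only finitely many of these convex sets are nonempty, and we call them $D_1,\dots,D_N$. They cover $\Omega^R$ by (i), and each lies in a translate of $V$ by (iv). Choose $t_0\ge\kappa$ such that $\kappa/t_0$ is less than the distance between any two of these translates that are distinct. Let $t\ge t_0$ and $\eps=\kappa/t$.

Let $b\in\Omega^R$ be at distance more than $\eps$ from $E$, and suppose that $F_{t\one}(b)<\nu(b)$. By \eqref{eq:psi} and (i), there are $\omega$ and $Q\in\cQ$ with
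\begin{equation}\label{eq:bad}
\nu_Q(\omega)+t\|b-\omega\|<\nu(b)\le R.
\end{equation}
Then $\|b-\omega\|<\eps\le1$ and $\omega\in D_Q$. By the choice of $t_0$, the point $b$ lies in the translate that contains $D_Q$. The closed ball of radius $\eps$ around $b$ in this translate meets $D_Q$ and misses $\partial D_Q$, so it is contained in $D_Q$. Hence $b\in\ri\Omega_Q$ and $\nu(b)\le\nu_Q(b)$. In particular, $\omega\ne b$. The point $\omega'=b+\eps(b-\omega)/\|b-\omega\|$ lies in $D_Q$, so convexity gives
\[
\frac{\nu(b)-\nu_Q(\omega)}{\|b-\omega\|}\le\frac{\nu_Q(b)-\nu_Q(\omega)}{\|b-\omega\|}\le\frac{\nu_Q(\omega')-\nu_Q(b)}{\eps}\le\frac{\kappa}{\eps}=t.
\]
This contradicts \eqref{eq:bad}. Finally, the $\eps$-neighborhood of the boundary of a bounded convex set in $\R^k$ has volume $O(\eps)$.
\end{proof}

\subsection{Arbitrary right-hand sides}

A given right-hand side may well be degenerate, for instance when the model prescribes some of its entries. Even then, no representation of $\conv(\M^\le(b))$ has to be assumed. The results of this subsection hold for all real data.

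\begin{thm}[Reduction to finitely many conic programs]\label{thm:finite}
Let $\lambda\in\Lambda$ and $b\in\Omega$. There are finitely many integral flats $Q_1,\dots,Q_N$ such that, with $K_i=\{u=(x,y)\in K:x\in Q_i,\ Bu\le b\}$,
\begin{equation}\label{eq:finite}
F_\alpha(b)=\min_{1\le i\le N}\ \inf\{h^Tu+\alpha^T(b-Bu):u\in K_i\}\qquad\text{for all }\alpha\ge\lambda+\one.
\end{equation}
Consequently, an optimal generator function exists if and only if, for each $i$, there is a multiplier $\alpha^i$ with $h^Tu+(\alpha^i)^T(b-Bu)\ge z^*$ on $K_i$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:flats} to
\[
C=\{(x,(s,\tau)):u=(x,y)\in K,\ s=b-Bu\ge0,\ \tau=(h-B^T\lambda)^Tu\}.
\]
All fibers lie in $\R^{m+1}_+$. In these coordinates the objective in \eqref{eq:finite} is $\ell_\alpha(s,\tau)=\lambda^Tb+\tau+(\alpha-\lambda)^Ts$, and $F_\alpha(b)$ is the infimum of $\ell_\alpha$ over $C(\Z^{n_1})$. Let $Q_1,\dots,Q_N$ be the flats in $\cQ$ for which $C(Q)$ meets the bounded set
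\[
Z=\{(s,\tau)\ge0:\lambda^Tb+\tau+\|s\|_1\le z^*+1\}.
\]
They are finitely many by (b). By (c) and continuity, $\ell_\alpha\ge F_\alpha(b)$ on each $C(Q_i)$. Conversely, let $\alpha\ge\lambda+\one$. Since $F_\alpha(b)\le z^*$, a minimizing sequence for $\ell_\alpha$ in $C(\Z^{n_1})$ eventually lies in $Z$, and hence in $\bigcup_iC(Q_i)$ by (a). This proves \eqref{eq:finite}.

For the last claim, note that each infimum in \eqref{eq:finite} is nondecreasing in $\alpha$. Given the $\alpha^i$, any $\alpha$ that dominates them and $\lambda+\one$ is optimal. Conversely, an optimal $\alpha$ can be increased until it dominates $\lambda+\one$, and it then serves as every $\alpha^i$.
\end{proof}

For semialgebraic cones, one more parameter restores attainment. Fractional powers are classical exact penalties on compact sets \cite{Warga}. Theorem~\ref{thm:finite} makes them available when the integer variables are unbounded.

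\begin{cor}\label{cor:power}
Let $K$ be semialgebraic, $\lambda\in\Lambda$ and $b\in\Omega$. Then $z^--F_{\lambda+t\one}(b)=O(t^{-\gamma})$ for some $\gamma>0$. Moreover, there are $M>0$ and $\theta\in(0,1)$ such that, for $\psi(s)=\lambda^Ts+M\|s\|_1^\theta$, the function $F^\psi$ is feasible for \eqref{eq:D} and $F^\psi(b)=z^-$. If the conic dual is strictly feasible, then $z^-=z^*$, so $F^\psi$ is optimal.
\end{cor}
\begin{proof}
By \eqref{eq:finite} and the Tarski--Seidenberg theorem, $z^--F_{\lambda+t\one}(b)$ is a semialgebraic function of $t\in[1,\infty)$. It is nonincreasing and tends to zero by Theorem~\ref{thm:calm}. A semialgebraic function is eventually zero or asymptotic to a multiple of a power of $t$ \cite{DM}. So this function is at most $\kappa t^{-\gamma}$ on $[1,\infty)$ for some $\kappa,\gamma>0$.

Let $\theta=\gamma/(1+\gamma)$ and $M=\max\{\kappa+1,z^--\lambda^Tb\}$. Then $\psi$ is subadditive and $F^\psi\ge F_\lambda$, so $F^\psi$ is feasible by Lemma~\ref{lem:feasible}. For $u\in\M^\le(b)$, put $\sigma=\|b-Bu\|_1$ and $a=h^Tu+\lambda^T(b-Bu)$. We have $a\ge\lambda^Tb$ and
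\[
a\ge z^--\kappa t^{-\gamma}-t\sigma\qquad\text{for all }t\ge1.
\]
We claim that $a+M\sigma^\theta\ge z^-$. If $\sigma=0$, let $t\to\infty$. If $0<\sigma\le1$, take $t=\sigma^{-1/(1+\gamma)}$. If $\sigma>1$, use $a\ge\lambda^Tb$. Thus $F^\psi(b)\ge z^-$, and the reverse inequality holds because $\psi$ is continuous at the origin.

Finally, there are $u_j\in\M$ with $Bu_j\to b$ and $h^Tu_j\to z^-$. Under strict feasibility this sequence is bounded by \eqref{eq:coercive}. A limit point is feasible for \eqref{eq:P}, so $z^*\le z^-$.
\end{proof}

\section{Illustrations}\label{sec:illus}

\subsection{Conic MIPs with rational fibers}\label{sec:classes}

\begin{prop}\label{prop:classes}
Let $A$ and $G$ be rational. Suppose that, up to a permutation of the variables, $K$ is a product of regular cones of the following types:
\begin{enumerate}
\item any cone whose variables are all integer or all continuous;
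\item a rational polyhedral cone;
\item a cone $\{(u_0,\bar u):u_0\ge\|\bar u\|_p\}$ with $1\le p<\infty$, in which any subset of the variables is integer;
\item a positive semidefinite cone whose integer entries form a principal submatrix or are all off the diagonal.
\end{enumerate}
Then the conic MIP has rational fibers.
\end{prop}
\begin{proof}
Affine hulls commute with products and with the rational affine map $y\mapsto Ax+Gy$. It is therefore enough to fix the integer variables of one factor and to check that the resulting fiber, if nonempty, has a rational affine hull. This is clear for types 1 and 2. For type 3, the fiber is full-dimensional if $u_0$ is continuous. If $u_0$ is integer, it is a ball centered at the origin, possibly of radius zero.

For type 4, if the diagonal is continuous, making it large gives an interior point. If the integer entries form a principal submatrix $X\succeq0$, let $Y$ and $Z$ be the remaining off-diagonal and diagonal blocks. The fiber is given by $\range Y\subseteq\range X$ and $Z\succeq Y^TX^\dagger Y$. Its affine hull is the rational subspace defined by the first condition.
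\end{proof}

Thus Theorem~\ref{thm:main}(a) applies to every second-order cone MIP in the form \eqref{eq:P} with a rational constraint matrix. The vectors $b$, $c$ and $d$ may be real.

\subsection{A degenerate right-hand side}\label{sec:example}

The numerical example of \cite[Section 4.1]{AKM} is
\[
\min\{x+y_1+y_2:\ 4x+y_1=b,\ x\ge\|y\|,\ (x,y)\in\Z\times\R^2\}
\]
with $b=5$ and $z^*=2$. It has rational fibers, and $\lambda=-1$ is strictly dual feasible. Here $\Omega_{\{x\}}=[3x,5x]$ for $x\ge0$ and $\Omega_\R=\R_+$. By Theorem~\ref{thm:main}, an optimal generator function exists for every feasible $b$ that is not an integer multiple of $3$ or $5$.

For $b=5$, the set $\M^\le(5)$ consists of the origin and the unit disk at $x=1$. Hence
\[
F_\alpha(5)=\min\Big\{5\alpha,\ 1+\alpha-\sqrt{(\alpha-1)^2+1}\Big\}<2\qquad\text{for all }\alpha\in\R.
\]
So no generator function is optimal, and degenerate right-hand sides cannot be admitted in Theorem~\ref{thm:main}. The multiplier $\alpha=10445$, reported as optimal in \cite{AKM}, leaves a gap of about $4.8\cdot10^{-5}$. This does not contradict Proposition~\ref{prop:AKM}, since the conic dual over the hull is not attained here.

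In line with Corollary~\ref{cor:power}, the penalty $\psi(s)=s+\sqrt{2s}$ gives $F^\psi(5)=2$. Indeed, on the disk we have $s=1-y_1$ and $y_2\ge-\sqrt{2s}$, while the origin contributes $\psi(5)>2$.

\subsection{Sharpness of the hypotheses and of the rate}\label{sec:limits}

\paragraph{Rational fibers.}
Consider the following program over a regular polyhedral cone:
\[
\inf\{x_3:\ y=b,\ x_1,x_2\ge0,\ |y-x_1+\sqrt2x_2|\le x_3,\ (x,y)\in\Z^3\times\R\}.
\]
We have $0\in\Lambda$. The value function is $0$ on the countable dense set $\Z_+-\sqrt2\,\Z_+$ and $1$ elsewhere. Hence $z^-=0<1=z^*$ for all but countably many $b$. So rational fibers cannot be dropped from Theorem~\ref{thm:main}(a), nor strictness from Theorem~\ref{thm:main}(b), even though $\underline\nu=0$ is convex. Since $A=0$ and $G=1$ are rational, the example also shows that the rays are needed in Theorem~\ref{thm:monoid}(b).

\paragraph{Convexity.}
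Let $I_1,I_2,\dots$ be compact intervals with rational endpoints whose union $I$ is dense in $\R$ and has measure less than one. The set
\[
\M=\{0\}\cup\{(1,j,y):j\in\Z,\ j\ge1,\ y\in I_j\}\cup\{(x,y)\in\Z^2\times\R:x_1\ge2\}
\]
is a closed monoid whose fibers are rational polyhedra. For the program $\inf\{x_1:y=b,\ (x,y)\in\M\}$, the function $F_0$ is well-defined, but $z^-=1<2=z^*$ for all $b\notin I\cup\{0\}$. Thus Theorem~\ref{thm:main} fails for general monoids, and it cannot be proved by discarding a null set for each fiber separately.

\paragraph{The rate.}
For $\inf\{x:y=b,\ 0\le y\le x,\ x\in\Z\}$ we have $0\in\Lambda$ and $\nu=1$ on $(0,1]$. Using the origin in \eqref{eq:psi} gives $F_t(b)\le tb$. For $t\ge1$, the function $F_t$ is therefore optimal for no $b\in(0,1/t)$, and the bound $O(1/t)$ in Theorem~\ref{thm:uniform} is sharp.

\end{document}
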